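# Mixtures of Treatment Effects from Fewer Samples than Latent Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of treatment effects (MTE) is the distribution of the causal response across the classes of a hidden confounder. Two proxies identify it. We determine how much data it takes to learn it. For proxies with $d$ levels and fixed conditioning, $\Theta(d/\log d)$ samples are necessary and sufficient at any small fixed accuracy. There may be $d$ classes, with arbitrary weights and arbitrarily close effects, so most classes need never appear in the data. Learning the mixture model itself takes $\Omega(d^2)$ samples. Asking for less than the MTE does not help: estimating the average effect and testing for heterogeneity both take $\Theta(d/\log d)$ samples. For the average effect we also find the exact dependence on accuracy and conditioning in this regime. The estimator runs in near-linear time and never estimates a latent class.

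## 1 INTRODUCTION

### 1.1 Causal Inference with Proxies

A treatment with a modest average effect may help everyone a little, or it may help some groups and harm others. When the groups are hidden, and also influence who is treated, noisy measurements of group membership can tell these cases apart.

**Identifiability.** Mazaheri, Squires and Uhler (2024) showed that two such proxies identify the distribution of group-level effects, by a method they call synthetic potential outcomes (SPOs). They arranged four targets in a hierarchy:

1. heterogeneous treatment effects (HTEs), assigned to individuals;
2. the full mixture model;
3. the mixture of treatment effects (MTE);
4. the average treatment effect (ATE).

They also proposed testing for heterogeneity as a way around the instability of mixture recovery.

**Sample Complexity.** The hierarchy suggests that coarser targets are easier. Identifiability cannot settle this. When the classes have distinct outcome laws, the assumptions for level 3 already identify the full mixture (Kuroki and Pearl, 2014). We therefore ask how many samples each target needs.

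### 1.2 Latent Heterogeneity

**Formal Setting.** We observe $n$ independent copies of a treatment $T\in\{0,1\}$, an outcome $Y\in[0,1]$, and proxies $Z,X\in[d]$. The class $U\in[k]$ is hidden and $k$ is unknown. A *level 4 model* is a joint law of the form

$$\Pr(u)\,\Pr(z,t\mid u)\,\Pr(x\mid u)\,\Pr(y\mid t,x,u).$$

It is a *level 3 model* if the last factor does not depend on $x$. These are the two graphs of Mazaheri et al. (2024) with the same numbers.

**Richness.** Write $V=(Z,T)$. For a function $f$ of the class, an *$X$-copy* $h$ and a *$V$-copy* $g$ are functions satisfying

$$\mathbb E[h(X)\mid U]=f(U),\qquad \mathbb E[g(V)\mathbf 1_{T=t}\mid U]=f(U)\quad(t=0,1).$$

A model is *$\kappa$-rich* if every real $f$ bounded by $1$ has copies of both kinds bounded by $\kappa$.

This is a quantitative form of the usual rank and overlap conditions. It forces $k\le d$, but places no restriction on the class weights or effects. For example, suppose each proxy reports $U$ with probability $1/10$ and otherwise reports noise from a fixed distribution. If the treatment probability depends only on $U$ and lies in $[1/4,3/4]$, the model is $80$-rich for every $k=d$.

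### 1.3 Mixtures of Treatment Effects

The mean potential outcome in class $u$ is

$$\mu_t(u)=\sum_x\Pr(x\mid u)\,\mathbb E(Y\mid t,x,u).$$

Put $\tau=\mu_1-\mu_0$. The ATE is $\mathbb E\tau(U)$, and the MTE is the law $\nu$ of $\tau(U)$. We measure error in $\nu$ by the Wasserstein distance $W_1$, the largest difference in the expectation of a $1$-Lipschitz function.

Let $\mathcal E_3$ be the minimax expected $W_1$ error over $\kappa$-rich level 3 models. Let $\mathcal E_4$ be the minimax expected absolute error for the ATE over $\kappa$-rich level 4 models.

### 1.4 Contributions

Set

$$\delta_n=\sqrt{\frac{d}{n\log d}}.$$

For $n\le d\log d$, and for $d$ and $\kappa$ above absolute constants, Theorems 2 and 6 give

$$\min(1,\delta_n)\lesssim\mathcal E_3\lesssim\kappa^2\delta_n\log(e+1/\delta_n),\qquad \mathcal E_4\asymp\min(1,\kappa^2\delta_n).$$

The lower bounds hold for all $n$. For $n>d\log d$, the upper bounds hold with $\sqrt{d/n}$ in place of $\delta_n$ (Theorem 3).

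At fixed $\kappa$ and small fixed accuracy, the worst-case sample sizes are as follows.

| Target | Samples |
|---|---|
| Level 1: HTEs, even with $U$ observed | $\Omega(d)$ |
| Level 2: full mixture, in total variation | $\Omega(d^2)$ |
| Level 3: MTE | $\Theta(d/\log d)$ |
| Level 4: ATE | $\Theta(d/\log d)$ |
| Heterogeneity detection | $\Theta(d/\log d)$ |

If no proxy level is much more frequent than average, the MTE can be learned from polynomially fewer than $d$ samples (Theorem 7).

### 1.5 Related Works

**MTEs.** Mazaheri et al. (2024) give a sample bound of order $k^6$, times conditioning factors, for a single mean potential outcome. They give no complete bound for the MTE. Virk, Mazaheri and Wu (2026) replace their moment recursion with an eigendecomposition, and prove $n^{-1/2}$ perturbation bounds for known $k$ and separated effects. Related approaches recover the latent classes first (Deaner, 2023; Saha et al., 2026; Lan et al., 2026). To our knowledge, no earlier work determines the optimal dependence on $d$ or gives a sublinear guarantee.

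**Proximal Causal Inference.** Miao et al. (2018) identify the ATE at level 4. Our ATE equations are their outcome bridge and the treatment bridge of Cui et al. (2024).

**Observed Confounders.** For an observed confounder with $d$ levels, Zeng et al. (2024) show that consistent ATE estimation requires $d=o(n\log n)$, while standard estimators require $d=o(n)$. Theorem 2 shows that $d=o(n\log n)$ suffices even when the confounder is hidden. With an observed confounder and binary outcome, the hypothesis of no effect can be tested from $O(d^{6/7})$ samples (Canonne et al., 2018). Theorem 6 shows that hiding the confounder removes this saving.

**Sublinear Estimation.** Pairing polynomial approximation with moment matching is an established method (Lepski et al., 1999; Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Those works treat additive functionals, whereas ours involves the inverse of an unknown matrix. Kong and Valiant (2018) estimate a quadratic form in an inverse covariance using products of independent sample matrices, and we borrow that idea. Our additions are a linear system for the MTE, a polynomial preconditioner for unknown level frequencies, and lower bounds that use hidden confounding.

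## 2 PRELIMINARIES

**Notation.** The letters $c,C$ denote positive absolute constants, and $d$ is at least an absolute constant throughout. We write $\bar t=2t-1$ and $\bar y=2y-1$.

A *symbol* is one of the $2d$ values of $V$ or the $d$ values of $X$. Symbol $s$ has probability $p_s$, so $\sum_sp_s=2$. For weights $\lambda_s>0$, put $\|f\|_\lambda^2=\sum_s\lambda_s|f(s)|^2$, summing over the domain of $f$.

**Polynomials.** Suppose a real polynomial of degree at most $N$ is bounded by $1$ on $[-1,1]$. We use two classical facts (Rivlin, 1990).

- By V. Markov's inequality, its $j$th coefficient is at most $N^j/j!$ in absolute value. The absolute coefficients therefore sum to at most $e^N$.
- By Chebyshev's growth bound, its absolute value at a real $x$ with $|x|\ge1$ is at most $(2|x|)^N$.

**Factorization.** We use Grothendieck's theorem in two forms (Pisier, 2012).

- (G1) If $S$ is a linear map from real $\ell_\infty^k$ to a Hilbert space, some probability vector $\gamma$ satisfies $\|Sf\|^2\le C\|S\|^2\sum_u\gamma_uf(u)^2$ for all $f$.
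- (G2) If a real bilinear form on $\ell_\infty^i\times\ell_\infty^j$ has norm at most $\xi$, then for some probability vectors $\gamma,\gamma'$ its value at every $(g,h)$ is at most $C\xi\|g\|_\gamma\|h\|_{\gamma'}$.

**Lemma 1.** *Fix a $\kappa$-rich model and positive weights with $\sum_s\lambda_s\le3$. There is a probability vector $\gamma$ on the classes such that every complex $f$ has copies $h,g$ with*

$$\|h\|_\lambda^2+\|g\|_\lambda^2\le C\kappa^2\sum_u\gamma_u|f(u)|^2.$$

*Proof.* The copy of least $\lambda$-norm depends linearly on $f$. For each kind of copy, this map has norm at most $\sqrt3\,\kappa$ on real $\ell_\infty^k$. Apply (G1) to both maps, average the two probability vectors, and treat real and imaginary parts separately. ∎

## 3 SPOs WITH FRESH SAMPLES

**Theorem 2.** *Let $n\le d\log d$. Algorithm 1 (Appendix A), which is given neither $k$ nor $\kappa$, has the following guarantees.*

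*(i) On $\kappa$-rich level 4 models, its expected ATE error is at most $C\kappa^2\delta_n$.*

*(ii) On $\kappa$-rich level 3 models, $\mathbb E\,W_1(\hat\nu,\nu)\le C\kappa^2\delta_n\log(e+1/\delta_n)$.*

The next theorem covers larger samples. For observed laws $P,P'$, define

$$\|P-P'\|_\square=\max\big|(\mathbb E-\mathbb E')[g(V)\,Y^j\,h(X)]\big|,$$

where the maximum is over $j\in\{0,1\}$ and real $g,h$ bounded by $1$.

**Theorem 3.** *Suppose two $\kappa$-rich models satisfy $\|P-P'\|_\square\le\xi$. Then their ATEs differ by at most $C\kappa^2\xi$. If both are level 3 models, then $W_1(\nu,\nu')\le C\kappa^2\xi\log(e+1/\xi)$. Consequently, for every $n$,*

$$\mathcal E_4\le C\kappa^2\sqrt{d/n},\qquad \mathcal E_3\le C\kappa^2\sqrt{d/n}\,\log(e+n/d).$$

We prove Theorem 2 in this section and Theorem 3 in Appendix C.

### 3.1 Main Insight

With fewer than $d$ samples we cannot estimate the coefficients of an SPO. We only need one linear functional of those coefficients, and that can be estimated directly.

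A *system* consists of a row vector $w(T,Y)\in\mathbb C^{1\times2}$ and a scalar $\alpha(T,Y)$, each of norm at most $1$. For $h=(h_1,h_2)^\top:[d]\to\mathbb C^2$, define the observable moments

$$(Mh)(v)=\mathbb E[\mathbf 1_{V=v}\,w\,h(X)],\qquad a(v)=\mathbb E[\mathbf 1_{V=v}\,\alpha],\qquad bh=\mathbb E\,h_1(X).$$

A pair $(h,g)$ *solves* the system if

$$Mh=a,\qquad g^\top M=b.$$

The *value* of the system is then $\theta=bh=g^\top a$.

We approximate $\theta$ by a polynomial in the moments, and estimate each factor of the polynomial from a separate batch of data. The bias depends only on the size of $h$ and $g$. In particular, rare classes may make $M$ arbitrarily ill-conditioned.

### 3.2 Estimating SPOs

**Proposition 4.** *Suppose we are given $\Delta>0$ and numbers $\pi_s\ge\max(p_s,\Delta)$. Let $D,J$ be positive integers with $D^2\ge\sum_s\pi_s$, and put*

$$L=2JD+1,\qquad\lambda_s=p_s+\pi_s/D^2.$$

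*From $L$ independent batches of $n_1$ samples one can compute $\hat\theta$ such that, for every solution $(h,g)$,*

$$\mathbb E|\hat\theta-\theta|\le\frac{\|g\|_\lambda\|h\|_\lambda}{J}+C^L\sqrt\Delta\Big(1+\frac1{n_1\Delta}\Big)^{L/2}.\tag{1}$$

Note that $\sum_s\lambda_s\le3$, so Lemma 1 applies to these weights.

*Proof.* **Preconditioning.** We would like to divide by the frequencies $p_s$, but most of them cannot be estimated. A polynomial that is correct up to a factor of two is enough. With $\mathrm{Ch}_D$ the Chebyshev polynomial of degree $D$, let

$$\rho(x)=\frac34\cdot\frac{1-\mathrm{Ch}_D(1-2x)/\mathrm{Ch}_D(1+2D^{-2})}{x+D^{-2}}.$$

The numerator vanishes at $x=-D^{-2}$, so $\rho$ is a polynomial of degree $D-1$. Since $\mathrm{Ch}_D(1+2D^{-2})\ge3$, we have $\frac12\le(x+D^{-2})\rho(x)\le1$ on $[0,1]$.

Let $R$ be multiplication by $R_s=\rho(p_s/\pi_s)/\pi_s$. Then

$$\frac1{2\lambda_s}\le R_s\le\frac1{\lambda_s}.\tag{2}$$

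The matrix $K=R^{1/2}MR^{1/2}$ has Euclidean operator norm at most $1$. Indeed, by Cauchy–Schwarz and $p_sR_s\le1$,

$$|f^*Kf'|\le\mathbb E\big[R_V^{1/2}|f(V)|\,R_X^{1/2}|f'(X)|\big]\le\|f\|_2\|f'\|_2.$$

**Bias.** We use a classical residual polynomial from iterative regularization (Brakhage, 1987). Define $Q$, of degree $J-1$, by

$$1-x^2Q(x^2)=\frac{\sin((2J+1)\arcsin x)}{(2J+1)x},$$

and set

$$\theta_J=b\;Q(RM^*RM)\;RM^*R\,a.\tag{3}$$

Substituting $a=Mh$ and $b=g^\top M$ gives

$$\theta-\theta_J=(R^{-1/2}g)^\top K\big(I-Q(K^*K)K^*K\big)(R^{-1/2}h).$$

Each singular value $x$ of $K$ satisfies $|x(1-x^2Q(x^2))|\le1/(2J+1)$. By (2), it follows that $|\theta-\theta_J|\le\|g\|_\lambda\|h\|_\lambda/J$.

**Variance.** Let $\Pi=\operatorname{diag}(\pi)$. Call the following operators *elementary*:

$$\Pi^{-1}\operatorname{diag}(p),\qquad \Pi^{-1}M,\qquad \Pi^{-1}M^*,\qquad \Pi^{-1}\operatorname{diag}(a),\qquad h\mapsto\Pi^{-1}\operatorname{diag}(p)h_1.$$

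Each is the expectation of a known function of one observation. We have $R=\rho(\Pi^{-1}\operatorname{diag}(p))\,\Pi^{-1}$. Also, $b$ is the last elementary operator followed by pairing with $\pi$.

Horner's rule for $Q$ and $\rho$ therefore evaluates (3) with $L$ applications of elementary operators, starting from the all-ones vector. Define $\hat\theta$ by replacing the $i$th application with its empirical average on batch $i$.

Expanding, $\hat\theta$ is a linear combination of words $\pi^\top\hat O_1\cdots\hat O_\ell\mathbf 1$, where $\ell\le L$ and the factors come from distinct batches. Hence $\mathbb E\hat\theta=\theta_J$.

By Markov's coefficient bound, the absolute coefficients of $Q$ sum to at most $e^{2J}$, and those of $\rho$ to at most $D^2e^{2D}$. Each word involves at most $2J$ copies of $\rho$, so the absolute coefficients of the words sum to at most $C^L$. Appendix B shows that each word has variance at most $\Delta(1+1/(n_1\Delta))^L$. The triangle inequality in $L^2$ gives (1). ∎

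**Choice of Parameters.** If $\delta_n$ exceeds a small constant, Theorem 2 is trivial, because the errors are at most $2$. Otherwise $n\ge d/\log d$. Use $n_0=\lfloor n/2\rfloor$ pilot samples to compute frequencies $\hat p_s$, and set

$$\Delta=\frac{16\log d}{n_0},\quad \pi_s=2\hat p_s+\Delta,\quad D=\big\lceil\sqrt{4+3d\Delta}\,\big\rceil,\quad J=\Big\lfloor\frac{c_1}{\delta_n}\Big\rfloor,\quad n_1=\Big\lfloor\frac{n_0}{L}\Big\rfloor.\tag{4}$$

Here $c_1$ is a small absolute constant, and we may assume $J\ge2$.

Always $\sum_s\pi_s\le D^2$. If $p_s>\Delta$, a Chernoff bound gives $\Pr(\hat p_s<p_s/2)\le d^{-2}$. So $\pi_s\ge p_s$ for all $s$, except with probability $3/d$. That event adds at most $6/d$ to either error, and we condition on a pilot sample outside it.

Since $n\le d\log d$, we have $D\le C\delta_n\log d$, and hence $L\le Cc_1\log d+1$. For small $c_1$ this gives $n_1\Delta\ge1$. Because $\Delta\le C\log^2d/d$, the last term of (1) is then at most $d^{-1/3}$. This is negligible compared with $\delta_n\ge1/\log d$.

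### 3.3 ATE Recovery

Take $w=(T,1)/4$ and $\alpha=Y/4$. Let $h_1,h_2$ be $X$-copies of $\tau$ and $\mu_0$. Let $g$ be $4\bar t$ times a $V$-copy of the constant $1$.

Given $U$ and $V=(z,t)$, both $Th_1(X)+h_2(X)$ and $Y$ have mean $\mu_t(U)$. Hence $Mh=a$.

For any $h'$, write $f_i=\mathbb E[h_i'(X)\mid U]$. Then

$$\mathbb E[g(V)\,w\,h'(X)\mid U]=(f_1+f_2)-f_2=f_1,$$

so $g^\top M=b$. The value of the system is $\mathbb E\tau(U)$. Richness gives $\|g\|_\lambda\|h\|_\lambda\le C\kappa^2$, and (1) proves Theorem 2(i). ∎

### 3.4 MTE Recovery

In place of the moments of $\nu$, we estimate its Cauchy transform

$$G_\nu(\zeta)=\mathbb E\,\phi_\zeta(U),\qquad \phi_\zeta=\frac1{\tau-\zeta},$$

at nonreal points $\zeta$ of the square $[-2,2]^2\subset\mathbb C$. Each such number is the value of a single system, so there is no recursion over moments.

Take $w=(Y-\zeta T,\,-1)/4$ and $\alpha=T/4$. Let $h_1,h_2$ be $X$-copies of $\phi_\zeta$ and $\mu_0\phi_\zeta$. Let $g$ be $4\bar t$ times a $V$-copy of $\phi_\zeta$.

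At level 3, $X$ and $Y$ are independent given $(U,V)$. Therefore

$$4\,\mathbb E[w\,h(X)\mid U,V]=(\mu_T-\zeta T-\mu_0)\phi_\zeta=T,$$

which gives $Mh=a$. With $h'$ and $f_i$ as before,

$$\mathbb E[g(V)\,w\,h'(X)\mid U]=\phi_\zeta\big((\mu_1-\zeta)f_1-f_2\big)-\phi_\zeta(\mu_0f_1-f_2)=f_1,$$

which gives $g^\top M=b$. The value is $G_\nu(\zeta)$. By Lemma 1, the copies can be chosen so that

$$\|g\|_\lambda^2+\|h\|_\lambda^2\le C\kappa^2\sum_u\frac{\gamma_u}{|\tau(u)-\zeta|^2},\tag{5}$$

with the same $\gamma$ for every $\zeta$.

Tile the square by cells of side $1/J$, and let $\Gamma$ be the set of their centers. Put $\|G\|_\Gamma=J^{-2}\sum_{\zeta\in\Gamma}|G(\zeta)|$.

**Lemma 5.** *Let $J\ge2$. For $x\in[-1,1]$ and probability measures $\nu,\nu'$ on $[-1,1]$,*

$$J^{-2}\sum_{\zeta\in\Gamma}|x-\zeta|^{-2}\le C\log J,\tag{6}$$

$$W_1(\nu,\nu')\le C\|G_\nu-G_{\nu'}\|_\Gamma+C\frac{\log J}{J}.\tag{7}$$

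*Proof.* Every center is at distance at least $1/(2J)$ from $x$. There are $O(j)$ centers at distance between $j/(2J)$ and $(j+1)/(2J)$. Summing over $j\le CJ$ gives (6).

For (7) we use the Cauchy–Pompeiu formula, as in the Helffer–Sjöstrand functional calculus. Let $f$ be $1$-Lipschitz with $f(0)=0$, and put

$$F(\zeta)=f(\operatorname{Re}\zeta)\min\{1,(2-|\zeta|)_+\}.$$

This function is $3$-Lipschitz, is supported in the square, and equals $f$ on $[-1,1]$. The formula reads

$$F(x)=\frac1\pi\int\frac{\bar\partial F(\zeta)}{x-\zeta}\,dA(\zeta).$$

Hence $W_1(\nu,\nu')\le C\int_{[-2,2]^2}|G_\nu-G_{\nu'}|\,dA$.

Now replace $\zeta$ by the center of its cell in the kernel $1/(x-\zeta)$. The cells centered within $2/J$ of $x$ contribute $O(1/J)$ to the integrated error. Any other cell, with center $\zeta$, contributes at most $CJ^{-3}|x-\zeta|^{-2}$. By (6), the total is $O(\log J/J)$, uniformly in $x$. ∎

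Let $\hat G(\zeta)$ be the estimate from Proposition 4. Combining (1), (5) and (6),

$$\mathbb E\|\hat G-G_\nu\|_\Gamma\le C\kappa^2\frac{\log J}J+16d^{-1/3}.$$

Let $\hat\nu$ minimize $\|\hat G-G_{\nu'}\|_\Gamma$ over probability measures $\nu'$ on $J^{-1}\mathbb Z\cap[-1,1]$. Rounding $\nu$ to this grid changes $G_\nu$ by $O(\log J/J)$ in $\|\cdot\|_\Gamma$, by (6) and Cauchy–Schwarz. Thus

$$\|G_{\hat\nu}-G_\nu\|_\Gamma\le2\|\hat G-G_\nu\|_\Gamma+C\frac{\log J}J.$$

Together with (7), this proves Theorem 2(ii). ∎

## 4 THE HIERARCHY OF SAMPLE COMPLEXITY

In this section $\kappa$ is at least an absolute constant. Call a model *$\varepsilon$-heterogeneous* if $\min_x\mathbb E|\tau(U)-x|\ge\varepsilon$.

**Theorem 6.** *For every $n$:*

*(i) $\mathcal E_3\ge c\min(1,\delta_n)$.*

*(ii) $\mathcal E_4\ge c\min(1,\kappa^2\delta_n)$.*

*(iii) Let $\varepsilon\le c$. Suppose a test distinguishes $\tau\equiv0$ from $\varepsilon$-heterogeneity on $\kappa$-rich level 3 models, with both error probabilities at most $1/3$. Then*

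$$n\ge c\max\Big\{\frac d{\varepsilon\log d},\ \frac d{\varepsilon^2\log^3d}\Big\}.$$

Call a model *balanced* if each level of each proxy has probability at most $10/d$.

**Theorem 7.** *Restrict both minimax errors to balanced models. Fix $\eta\in(0,1)$ and let $n=\lfloor d^{1-\eta}\rfloor$. For all sufficiently large $d$,*

$$c\eta\le\mathcal E_3\le C\kappa^2\eta\log(e/\eta),\qquad c\eta\le\mathcal E_4\le C\kappa^2\eta.$$

Theorem 7 is proved in Appendix E.

The lower bounds are built from *blocks*. A block is an unnormalized model of total mass at least $1$, with binary $Y$ and at most three levels per proxy. Its *table* $q$ lists the masses of the values $(z,x,t,y)$.

Given a prior on blocks, draw $B=\lfloor d/3\rfloor$ blocks independently, give them disjoint classes and levels, and normalize. Copies can be chosen block by block, so the resulting model is $\kappa$-rich if every block is. The next two lemmas are proved in Appendix D.

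**Lemma 8.** *Suppose two priors give the table equal moments up to degree $L$. Suppose also that some fixed positive table $q^*$ satisfies $\sum_i(q_i-q^*_i)^2/q_i^*\le H$ on both supports. Then the total variation distance between the two laws of $n$ samples is at most*

$$0.02+B\Big(\frac{CnH}{dL}\Big)^{L/2}.$$

Put $N=2L+1$ and $\Theta=\{r:1/200\le|r|\le N\}$.

**Lemma 9.** *(a) If a real polynomial of degree at most $N$ is bounded in absolute value by $1+r^2$ on $\Theta$, its $j$th coefficient is at most $18\cdot4^j$ in absolute value.*

*(b) Let $\psi(r)=|r|$ or $\psi(r)=1/r$. There are two probability measures on $\Theta$ with equal moments up to degree $N$ and second moment at most $2$, whose means of $\psi$ differ by at least $c$.*

For Theorem 6 we take $L=\lceil4\log d\rceil$. The distance in Lemma 8 is then at most $0.1$ whenever

$$H\le c\,d\log d/n.\tag{8}$$

**Level 1: HTEs.** Let $U=Z=X$ be uniform on $[d]$, let $T$ be a fair coin, and let the effects $\tau(u)$ be independent fair signs. The sample meets at most $n$ classes. Every estimate therefore has $\mathbb E|\hat\tau(U)-\tau(U)|\ge1-n/d$ on a new individual.

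**Level 2: Full Mixtures.** Let $U=Z$ be uniform on $[d]$, and let $T,Y$ be independent fair coins. Fix $\lfloor d/2\rfloor$ disjoint pairs of levels. Each class selects one level from each pair by a fair bit. With probability $3/4$ set $X=U$, and otherwise draw $X$ uniformly from the levels selected by $U$. The model is $2$-rich by diagonal dominance.

Consider the bits of pairs that do not contain their class. Each sample reveals at most one of them, and unrevealed bits remain fair. Each unrevealed bit adds at least $c/d^2$ to the expected total variation error in the law of $(Z,X)$. So $n\le d^2/10$ leaves constant error.

**Level 3: MTEs.** Fix $0<\delta\le1$. For $r\in\Theta$, the block has mass $m=1+\delta^2r^2$ and a single class. The proxies take values $\pm1$, and the table is

$$q=(m+\delta r\,t\bar y)/16.$$

It is positive because $|\delta r|\le m/2$. The block is $2$-rich, and its effect satisfies $m|\tau|=\delta|r|/2$.

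The table is quadratic in $r$, so the priors of Lemma 9(b) for $\psi=|r|$ match its moments up to degree $L$. With $q^*=(1+\delta^2N^2)/16$, we may take

$$H=C\,\frac{(\delta^2N^2+\delta N)^2}{1+\delta^2N^2}\le C'\delta^2N^2.\tag{9}$$

Thus (8) holds for $\delta=\min(1,c\delta_n)$. In the assembled model,

$$\mathbb E|\tau(U)|=\frac\delta2\cdot\frac{B^{-1}\sum_i\psi(r_i)}{B^{-1}\sum_im(r_i)}.\tag{10}$$

Both averages have variance $O(N^2/B)$, which tends to zero. The denominator has the same mean under both priors, and this mean lies in $[1,3]$. The means of the numerator are bounded and differ by at least $c$.

So, with probability $0.99$ under each prior, (10) lies in one of two intervals that are $c\delta$ apart. The samples cannot distinguish the priors, and $|x|$ is $1$-Lipschitz. This proves Theorem 6(i). ∎

**Level 4: ATEs.** We hide a rare class inside each block. Let $\kappa'\ge1$ and $0<\delta\le\kappa'^{-2}$. Keep the mass $m=1+\delta^2r^2$, let $c_0=10^{-5}$, and define

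$$A=\frac{c_0\delta r}m,\qquad A'=\frac{c_0\kappa'\delta}m,\qquad \sigma=|A|+A',\qquad \varrho=\frac{|A|}\sigma.$$

Then $\varrho\ge1/(1+200\kappa')$ and

$$\sigma/\varrho\le2|A|+2A'^2/|A|\le401c_0.\tag{11}$$

Let $Z$ and $\bar T=2T-1$ be independent fair signs. Label the two classes by the numbers $u_-=-2\sigma$ and $u_+=\varrho/4$. For $x=\pm1$, set

$$\Pr(u_+\mid z,t)=\frac{Az+A'\bar t+2\sigma}{u_+-u_-},\qquad \Pr(x,y\mid u,z,t)=\frac14\Big(1+xu+t\bar y\,\frac{A'}A(u-A')\Big).$$

By (11), the first expression lies in $(0,1/2)$. Also $|u|\le1/4$ and $|u-A'|\le\varrho/4$, so $|(A'/A)(u-A')|\le1/4$ and the second expression is positive. Since $\Pr(x\mid u,z,t)=(1+xu)/2$, this is a level 4 model.

*Richness.* We look for copies that are affine in $x$, or affine in $z$ within each arm. Each requires inverting a $2\times2$ matrix with entries bounded by $1$.

For $X$, the determinant is $u_+-u_-\ge\varrho/4$.

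For $Z$ in arm $t$, the rows are $(\Pr(t\mid u),\ \mathbb E[Z\mathbf 1_{T=t}\mid u])$. At $u_+$ the second entry is $A/(4\sigma)$, of absolute value $\varrho/4$. At $u_-$ it has the opposite sign, because $\mathbb E[Z\mathbf 1_{T=t}]=0$. Since $\Pr(t\mid u_-)\ge1/4$, the determinant has absolute value at least $\varrho/16$.

The block is therefore $64/\varrho$-rich. We choose $\kappa'=\kappa/C$ so that it is $\kappa$-rich.

*Separation.* We have $\mathbb E[U\mid z,t]=Az+A'\bar t$, so the table is

$$q=\big(m+c_0\delta r\,xz+c_0\kappa'\delta\,(x\bar t+t\bar yz)\big)/16.$$

Moreover $\tau(u)=A'(u-A')/(2A)$ and $\mathbb EU=0$. Hence

$$m\,\mathbb E\tau(U)=-\frac{c_0\kappa'^2\delta}{2r}.$$

The table is again quadratic in $r$, and its terms involving $\kappa'$ do not depend on $r$. Obtain $q^*$ from $q$ by deleting the $xz$ term and replacing $m$ with $1+\delta^2N^2$. Then (9) holds again.

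Take $\delta=\min(\kappa'^{-2},c\delta_n)$ and the priors for $\psi=1/r$. The argument following (10) separates the two ATEs by $c\kappa'^2\delta$. This proves Theorem 6(ii). ∎

**Heterogeneity Detection.** The quantity $\min_x\mathbb E|\tau(U)-x|$ is $1$-Lipschitz in $W_1$. Thresholding its value at $\hat\nu$ gives a test with $O(d/\log d)$ samples at fixed $\varepsilon$ and $\kappa$.

For the lower bound, we make confounding that the proxies can see imitate a real effect. Let $q^\beta$ be the probability table of two equally likely classes $U=\pm1$, where

$$Y=\mathbf 1_{U=1},\qquad \Pr(T=1\mid U)=(2+U)/4,$$

and $Z,X$ are signs with mean $\beta U$. All four variables are independent given $U$.

- For $\beta\in[1/2,1]$, this is an $8$-rich model with $\tau\equiv0$.
- For $\beta=0$, the same table is produced by a single class with $\tau=1/2$, and we use that representation.

Add a background class of mass $1$, in which all four variables are independent and uniform and the proxies range over $\{-1,0,1\}$. For $0<\delta\le1$, the block table is

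$$q=1/36+\delta r^2q^\beta.$$

Only the background class uses level $0$, so the value of a copy at $0$ can be chosen to fit that class. All these blocks are therefore $C$-rich.

The *null* blocks have $(r,\beta)\in\Theta\times[1/2,1]$. The *exceptional* block has $(r,\beta)=(1/48,0)$.

Since $q^\beta$ is quadratic in $\beta$, a polynomial of degree at most $L$ in the table has the form

$$F(r,\beta)=\sum_{j\le L}r^{2j}F_j(\beta),\qquad\deg F_j\le2j.$$

Suppose $|F|\le1+r^2$ on the null blocks. Lemma 9(a) gives $|F_j|\le18\cdot4^{2j}$ on $[1/2,1]$. Chebyshev's growth bound then gives $|F_j(0)|\le18\cdot24^{2j}$. Therefore

$$|F(1/48,0)|\le18\sum_{j\ge0}4^{-j}=24.$$

By the Hahn–Banach and Riesz theorems, evaluation of these polynomials at the exceptional block is represented by a signed measure $\Lambda$ on the null blocks, with $\int(1+r^2)\,d|\Lambda|\le24$.

Consider the measure $\Lambda_+$, and the measure $\Lambda_-$ plus a unit atom at the exceptional block. They have equal table moments up to degree $L$, and their common mass lies in $[1,24]$. Normalize them to obtain two priors.

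Under the first prior, $\tau\equiv0$. Under the second, with probability at least $0.98$, at least $B/48$ blocks are exceptional and the total mass is at most $CB$. In that case $\Pr(\tau=1/2)\ge c\delta$ and $\Pr(\tau=0)\ge c$, so the model is $\varepsilon$-heterogeneous for $\delta=C\varepsilon$.

Finally, $q^*=(1+\delta N^2)/36$ gives

$$H\le\frac{C\delta^2N^4}{1+\delta N^2}\le C\min(\delta N^2,\ \delta^2N^4).$$

Condition (8) now proves Theorem 6(iii). ∎

## 5 DISCUSSION

**Populations and Individuals.** With $O(d/\log d)$ samples one can estimate $\mathbb E\max(\tau(U),0)$, the gain from treating exactly the classes that benefit. The level 1 example shows that the same data may say almost nothing about which classes those are. Kong et al. (2020) found a similar phenomenon for linear contextual bandits. Here it holds under hidden confounding, and for the entire distribution of effects.

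**Relaxing Assumptions.** Mazaheri et al. (2024) ask about stability under mild violations of their assumptions. Suppose the data law is within total variation $\xi$ of a $\kappa$-rich level 3 model. The estimator of Appendix C then recovers that model's MTE with the error in Theorem 3, with $\sqrt{d/n}+\xi$ in place of $\sqrt{d/n}$. The cost of the violation does not grow with $k$.

**Remaining Gaps.** The MTE bounds differ by a factor $\log(e+1/\delta_n)$ and in their dependence on $\kappa$. For $n>d\log d$, a further factor of at most $\sqrt{\log d}$ remains for both targets. The lower bounds use order $d$ classes, so fewer samples may suffice when $k\ll d$. We have not optimized constants or tested the estimator empirically.

## A Algorithm Pseudocode

**Algorithm 1.**

1. Compute the parameters (4) from the first half of the data. If $J<2$, return the ATE estimate $0$ and the point mass at $0$.
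2. Split the second half into $L$ batches.
3. For the system of Section 3.3, evaluate (3) by Horner's rule, using a new batch for each elementary operator. Clip the result to $[-1,1]$ and return it as the ATE estimate.
4. For each $\zeta\in\Gamma$, evaluate (3) in the same way for the system of Section 3.4, obtaining $\hat G(\zeta)$. The same $L$ batches serve every $\zeta$.
5. Return the probability measure $\hat\nu$ on $J^{-1}\mathbb Z\cap[-1,1]$ that minimizes $\|\hat G-G_{\hat\nu}\|_\Gamma$.

Each system takes $O(n+dL)$ arithmetic operations, and there are $O(J^2)$ systems. For $n\le d\log d$ the total is $O(d\log^3d)$, plus a convex program in $O(\log d)$ variables.

## B Variance of a Word

Each elementary operator has the form $O=\mathbb E\,O(\omega)$, where $\omega$ is one observation and

$$O(\omega)f=\pi_s^{-1}\,c(\omega)f(s')\,e_s.$$

Here each of $s,s'$ is $V(\omega)$ or $X(\omega)$, the matrix $c(\omega)$ has norm at most $1$, and $e_s$ is the indicator of $s$.

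Use the norms $\|f\|_\infty=\max_s|f(s)|$ and $\|f\|_1=\sum_s\pi_s|f(s)|$. Since $\pi_s\ge\max(p_s,\Delta)$,

$$\|O\|_{\infty\to\infty}\le1,\qquad\|O\|_{1\to1}\le1,\qquad\|O(\omega)\|_{\infty\to\infty}\le\frac1\Delta,\qquad\|O(\omega)\|_{\infty\to1}\le1.$$

Fix a word $\pi^\top O_1\cdots O_\ell\mathbf 1$ and a nonempty set $S\subseteq[\ell]$. Let $W_S$ be the word with $O_i$ replaced by $O_i(\omega_i)$ for $i\in S$, where the $\omega_i$ are independent observations. We bound $W_S$ in two ways.

- **Pointwise, $|W_S|\le\Delta^{1-|S|}$.** Use the $\infty\to1$ bound at the leftmost index of $S$. Use the $\infty\to\infty$ bounds to its right and the $1\to1$ bound to its left.
- **In mean, $\mathbb E|W_S|\le1$.** Replacing every $c(\omega)$ by the scalar $1$ gives a nonnegative word that dominates $|W_S|$. Its expectation is the word of mean operators. The leftmost has $\infty\to1$ norm at most $1$, and the others have $\infty\to\infty$ norm at most $1$.

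Hence $\mathbb E|W_S|^2\le\Delta^{1-|S|}$.

Now expand the empirical word using $\hat O_i=O_i+(\hat O_i-O_i)$, and index the terms by the set $S$ of centered factors. Distinct terms are orthogonal. The term for $S$ is an average of $n_1^{|S|}$ mutually orthogonal copies of $W_S$, centered in each argument. Centering is an orthogonal projection, so the variance is at most

$$\sum_{S\ne\emptyset}n_1^{-|S|}\Delta^{1-|S|}\le\Delta\Big(1+\frac1{n_1\Delta}\Big)^L.\qquad∎$$

## C Proof of Theorem 3

Fix a system. Let $(h,g)$ solve it under $P$, and let $(h',g')$ solve it under $P'$. The usual doubly robust identity is

$$\theta-\theta'=(\mathbb E-\mathbb E')\big[h_1'(X)+g(V)\,(\alpha-w\,h'(X))\big].\tag{12}$$

Indeed, the bracket has mean $g^\top a=\theta$ under $P$, and mean $b'h'=\theta'$ under $P'$. For the ATE system, $g$ and $h'$ are bounded by $C\kappa$, so (12) is at most $C\kappa^2\xi$ in absolute value.

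For the MTE, apply (G2) to the two bilinear forms that define $\|P-P'\|_\square$. On each side, average the two resulting probability vectors with the uniform one. This gives positive weights $\lambda$ of total mass $2$ such that

$$\big|(\mathbb E-\mathbb E')[f(V)\,Y^j f'(X)]\big|\le C\xi\|f\|_\lambda\|f'\|_\lambda$$

for $j\in\{0,1\}$ and all complex $f,f'$. Factors of $T$ can be absorbed into $f$. Thus (12) gives

$$|G_\nu(\zeta)-G_{\nu'}(\zeta)|\le C\xi\big(1+\|g\|_\lambda^2+\|h'\|_\lambda^2\big).$$

Apply (5) in each model, and then Lemma 5 with $J=\lceil1/\xi\rceil+1$. This proves the bound on $W_1$.

For estimation, let $\hat P$ be the empirical law. The maximum defining $\|\hat P-P\|_\square$ is attained at sign vectors, so it ranges over $2\cdot2^{3d}$ centered averages of bounded variables. Hoeffding's inequality gives $\mathbb E\|\hat P-P\|_\square\le C\sqrt{d/n}$.

The seminorm depends on finitely many bounded moments, so the model class has a finite $1/n$-net. Return the model in this net that is closest to $\hat P$. Its expected distance to $P$ is at most $C\sqrt{d/n}$. The function $\xi\log(e+1/\xi)$ is increasing and concave, so Jensen's inequality gives the stated errors.

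If the data law is within total variation $\xi$ of $P$, the expected distance increases by at most $C\xi$. ∎

## D Moment Matching

**Proof of Lemma 8.** In every block, draw independent Poisson counts with means $(10n/B)q_i$. The total count has mean at least $10n$, so it is at least $n$ with probability $0.99$. On that event, $n$ of the counted observations, chosen at random, form an independent sample from the normalized model. It therefore suffices to bound the distance between the count laws of one block and multiply by $B$.

Let $\ell_q$ be the likelihood ratio of the counts under $q$ against the counts under $q^*$. A direct computation gives

$$\mathbb E_{q^*}[\ell_q\ell_{q'}]=\exp\Big(\frac{10n}B\sum_i\frac{(q_i-q^*_i)(q_i'-q_i^*)}{q^*_i}\Big).$$

The exponent is at most $x=10nH/B$ in absolute value.

Integrate both $q$ and $q'$ against the difference of the two priors. The terms of the exponential series up to degree $L$ vanish. So the squared $L^2$ distance between the two mixed likelihood ratios is at most $4\sum_{j>L}x^j/j!$.

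If $ex/L\le1/2$, this is at most $4(ex/L)^L$, and the total variation distance is at most $(ex/L)^{L/2}$. Otherwise the lemma is trivial for large $C$. ∎

**Proof of Lemma 9.** (a) Let $F$ be the polynomial, and let $A=\max_{|r|\le N}|F(r)|/(1+r^2)$. Since $N$ is odd,

$$\Phi(r)=\frac{\sin(N\arcsin(r/N))}r$$

is a polynomial of degree $N-1$. It satisfies $\Phi(0)=1$ and $|\Phi(r)|\le\min(1,1/|r|)$ on $[-N,N]$.

Thus $F\Phi^2$ has degree at most $3N$ and is bounded by $2A$ on $[-N,N]$. By Markov's coefficient bound, the $j$th coefficients of $F\Phi^2$ and $\Phi$ are at most $2A\,3^j/j!$ and $1/j!$ in absolute value. On the complex disc $|z|\le1/4$, it follows that

$$|F(z)|\le\frac{2Ae^{3/4}}{(2-e^{1/4})^2}\le9A.$$

By Cauchy's estimate, the $j$th coefficient of $F$ is at most $9A\,4^j$ in absolute value.

It remains to bound $A$. The coefficient bound gives $|F'|\le40A$ on $[-1/200,1/200]$. Comparing with the nearer endpoint gives $|F|\le1.01+A/5$ on that interval. Hence $A\le2$.

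(b) We first show that $\psi$ is at distance at least $c$ from the polynomials of degree at most $N$, uniformly in $N$, in the norm $\max_\Theta|\cdot|/(1+r^2)$.

Suppose not, and take a sequence of polynomials whose distances tend to zero. By (a), their $j$th coefficients are bounded by $C4^j$. A subsequence therefore converges to an analytic function on $|z|<1/4$. This function equals $\psi$ on both intervals $1/200\le|r|<1/4$. By the identity theorem, that is impossible for $|r|$ and for $1/r$.

The Hahn–Banach and Riesz theorems now give a signed measure $\Lambda$ on $\Theta$ that annihilates these polynomials and satisfies

$$\int(1+r^2)\,d|\Lambda|\le1,\qquad\int\psi\,d\Lambda\ge c.$$

Its positive and negative parts have equal mass. Complete each to a probability measure by adding an atom at $r=1$. ∎

## E Proof of Theorem 7

**Upper Bounds.** No pilot sample is needed. Apply Proposition 4 with

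$$\pi_s=\Delta=10/d,\qquad D=6,\qquad J=\lfloor1/(26\eta)\rfloor,\qquad n_1=\lfloor n/L\rfloor.$$

If $J<2$, the claim is trivial. Otherwise $L\le1/(2\eta)$, and the last term of (1) is at most

$$C^Ld^{-1/2}(CLd^\eta)^{L/2}=O_\eta(d^{-1/4}).$$

Sections 3.3 and 3.4 then give errors $C\kappa^2/J+o(1)$ and $C\kappa^2\log J/J+o(1)$.

**Lower Bounds.** Use the level 3 and level 4 blocks of Section 4 with $L=\lceil3/\eta\rceil$, $\delta=1/N$ and $\kappa'=1$. Each block has mass between $1$ and $2$ and uniform proxy marginals, so the assembled models are balanced.

By (9), $H\le C$. The distance in Lemma 8 is therefore at most

$$0.02+d\,(Cd^{-\eta})^{L/2}=0.02+o(1).$$

The argument following (10) separates the targets by $c\delta\ge c'\eta$. ∎
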